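# Drift and Rotation in Regularized Proximal Point Algorithms with Tame Data in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized proximal point algorithm with errors for a maximal monotone operator in a Euclidean space. When the operator, the step sizes, the regularization weights and the errors are semialgebraic, we determine the form of the iterates up to a term tending to zero. We assume neither the existence of a zero nor any summability or growth condition. The iterates are asymptotic to the sum of a drift and finitely many rotations. The drift and the angles are finite linear combinations of rational powers of $n,\log n,\log\log n,\dots$, and only the complex amplitudes depend on the starting point. For data definable in an arbitrary o-minimal structure, bounded iterates are asymptotic to a constant plus finitely many rotations. Both results hold for all nonautonomous nonexpansive iterations in Euclidean space with such data. Rotation can occur with a constant step size, but not for subdifferentials, and nonsummable regularization weights remove both the rotations and the logarithms. Applications to optimization and variational inequalities follow.

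**Keywords** Maximal monotone operator · Proximal point algorithm · Nonautonomous iteration · Asymptotic expansion · Semialgebraic set · o-minimal structure

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09 · 14P10 · 39A22

## 1 Introduction

The proximal point algorithm (PPA), developed by Rockafellar [1], is a basic method for finding a zero of a maximal monotone operator. Xu [2], and Boikanyo and Morosanu [3], gave conditions for the strong convergence of its regularized form with errors. Djafari Rouhani and Moradi [4] dropped the standing assumption that a zero exists. They showed that, for suitable parameters, a zero exists exactly when the iterates are bounded. This leaves open what the iterates do when there is no zero, when the errors are too large, or when the regularization is too weak. Without some regularity of the data there is no answer, since the errors alone can produce any sequence.

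We answer the question for semialgebraic data in a Euclidean space. In fact, we treat every iteration $x_{n+1}=N(n,x_n)$ with $N$ semialgebraic and nonexpansive in its second variable. Up to a term tending to zero, each orbit is a drift plus finitely many rotations, all expressed in finitely many powers of iterated logarithms (Theorem 3.2). The central step is Theorem 3.1, which concerns bounded orbits and holds in every o-minimal structure. It shows that the persistent part of the nonlinear motion obeys a definable linear orthogonal recursion. As a consequence, for finite compositions of proximity operators depending definably on $n$, boundedness alone implies convergence.

The closest earlier nonlinear results concern a single nonexpansive map. Pazy [5] proved that $x_n/n$ converges in Hilbert space, and Ryu [6] showed that $x_n/\|x_n\|$ need not converge. Kohlberg [7] found invariant half-lines for piecewise affine maps. Bewley and Kohlberg [8] expanded the values of finite stochastic games in fractional powers of $n$, with error $O(\log n)$. First-order asymptotics for semialgebraic and definable maps are due to Neyman [9] and to Bolte, Gaubert and Vigeral [10]. The results in [7–10] cover non-Euclidean norms, which ours do not, but they do not describe the bounded part of the motion. Bauschke, Dao and Moursi [11] asked about that part, in the form of the convergence of the difference of two orbits.

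For autonomous systems with precompact orbits, it is classical that the motion on the limit set is isometric [12,13]. For linear nonautonomous recursions there is the asymptotic theory of Birkhoff and Trjitzinsky [14] and of Benzaid and Lutz [15], and our theorems are a nonlinear counterpart of it. Iterated logarithms also appear in the analysis of logistic regression by Soudry et al. [16].

Two ideas in the proofs are borrowed. Our balanced families are a finite-moment version of the invariant measures of Krylov and Bogolyubov [17]. Our construction of the drift starts, as in [8], from an approximate solution in fractional powers, and its denominators are bounded by the multiplicity argument of the Newton–Puiseux algorithm [18].

## 2 Preliminaries

Throughout, $H=\mathbb R^d$ with the Euclidean inner product and norm. The graph of $T:H\rightrightarrows H$ is $G(T)$, and we write $J_c^T:=(I+cT)^{-1}$ and $J^T:=J_1^T$. A map $N:H\to H$ is firmly nonexpansive if $\|Nx-Ny\|^2\le\langle Nx-Ny,x-y\rangle$ for all $x,y$. By Minty's theorem, these maps are exactly the resolvents $J^T$ of maximal monotone operators.

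For a proper, convex and lower semicontinuous $f$, the map $\operatorname{prox}_f:=J^{\partial f}$ is a proximity operator. Proximity operators are exactly the nonexpansive gradients of convex functions, and $I-\operatorname{prox}_f$ is again one. See [19,20] for these facts.

The regularized PPA is

$$x_{n+1}=J^T_{c_n}\big((1-\tau_n)x_n+\tau_nu+e_n\big),\tag{1}$$

where $T$ is maximal monotone, $u,e_n\in H$, $c_n>0$ and $\tau_n\in[0,1[$. For $\tau_n>0$, the fixed point of the right-hand side is

$$v_n:=J^T_{c_n/\tau_n}(u+e_n/\tau_n).\tag{2}$$

Both sequences are studied in [4]. Theorem 3.2 of that paper shows, in any Hilbert space, that $(x_n)$ is bounded if and only if $T^{-1}(0)\ne\emptyset$, provided that $c_n\to\infty$, $(e_n)$ is bounded and $\sup_m\sum_{k\le m}(1-\tau_k)\cdots(1-\tau_m)<\infty$. The last condition excludes $\tau_n\to0$, for then any fixed number of final terms of the sum would tend to $1$.

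A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. The word *definable* refers to a fixed o-minimal structure on the real field [21]. The semialgebraic sets form such a structure. So do the sets definable in the real exponential field $\mathbb R_{\exp}$, by Wilkie's theorem [22]. A map, an operator or a family indexed by a real $t\ge t_0$ is definable if its graph, with $t$ as a variable, is definable. A sequence is definable if it eventually agrees with a definable function on the integers. A *germ* is a function considered for all large $t$. We use the following facts [21,23].

- Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- A real definable germ is eventually monotone and $C^1$, and its derivative is definable.
- A nonzero semialgebraic germ equals $bt^\beta+o(t^\beta)$ with $b\neq0$ and $\beta\in\mathbb Q$. The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.

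For sequences or germs, we write $f\approx g$ if $\sum_n\|f(n)-g(n)\|<\infty$. This relation is preserved under multiplication by bounded factors. By monotonicity, a definable germ $f$ satisfies $f\approx0$ if and only if it is integrable at infinity. A bounded definable germ converges, and for definable $f$ we have

$$f(n+1)\approx f(n)\ \text{ if $f$ is bounded},\qquad f(n+1)\approx f(n)+f'(n)\ \text{ if $f'$ is bounded}.\tag{3}$$

An *orbit* of a family $(N_t)$ of nonexpansive maps $H\to H$ is a sequence with $x_{n+1}\approx N_n(x_n)$. Thus arbitrary summable errors are allowed throughout. The distance between two orbits is bounded, so either all orbits are bounded or none is.

Finally, let $\ell_0(t):=t$ and $\ell_{j+1}:=\log\ell_j$. A *power sum* is a finite sum $\sum a_\beta t^\beta$ with positive rational exponents and coefficients in $\mathbb R$ or $H$. A *log-power sum* is a constant plus $P_0(\ell_0)+\dots+P_k(\ell_k)$, where the $P_j$ are power sums.

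## 3 Main Results

### 3.1 Bounded Orbits

For a germ $\lambda_m$ with values in the complex unit circle, we put $\Lambda_m(n):=\prod_{n_0\le\nu<n}\lambda_m(\nu)$, with $n_0$ large and fixed. The conjugate transpose of $w\in\mathbb C^d$ is $w^*$.

**Theorem 3.1** *Let $(N_t)$ be a definable family of nonexpansive maps of $H$ whose orbits are bounded.*

(i) *There exist $\bar x\in H$, orthonormal vectors $w_1,\dots,w_r\in\mathbb C^d$ with $0\le r\le d$, and definable germs $\lambda_1,\dots,\lambda_r$ of modulus one, such that every orbit satisfies*

$$x_n=\bar x+\sum_{m=1}^r\zeta_m\Lambda_m(n)\,w_m+o(1)\tag{4}$$

*for some $\zeta_1,\dots,\zeta_r\in\mathbb C$.*

(ii) *If every $N_t$ is firmly nonexpansive, then one can take $\sum_n|\lambda_m(n)-1|^2<\infty$ for all $m$.*

(iii) *If every $N_t$ is a composition of $L$ proximity operators, with $L$ fixed, then one can take $\lambda_m\approx1$ for all $m$. Hence every orbit converges.*

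We first prove two lemmas under the hypotheses of the theorem. The germ $N_t(0)$ is definable and bounded on the integers, so it is bounded.

Consider finitely many definable germs $p_i\ge0$ with $\sum p_i=1$, and bounded definable germs $a_i$ in $H$. Put $b_i:=N_t(a_i)$ and

$$\bar a:=\sum p_ia_i,\qquad \bar b:=\sum p_ib_i,\qquad \hat a_i:=a_i-\bar a,\qquad \hat b_i:=b_i-\bar b,$$

$$S:=\sum p_i\hat a_i\hat a_i^\top,\qquad S_+:=\sum p_i\hat b_i\hat b_i^\top,\qquad C:=\sum p_i\hat b_i\hat a_i^\top .$$

All these germs are bounded. We call the family $(p_i,a_i)$ *balanced* if $\bar a\approx\bar b$ and $S\approx S_+$. Its *rank* is the rank of $\lim S$.

**Lemma 3.1** *If an orbit eventually lies in a compact semialgebraic set $Z$, then there is a balanced family with all $a_i(t)\in Z$.*

*Proof* Let $\mu(x):=(x,xx^\top)$, regarded as a point of a Euclidean space. Let $\xi(t)$ be the point of least norm in the convex hull of the compact set

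$$\{\mu(N_tx)-\mu(x):x\in Z\}.$$

By Carathéodory's theorem and definable selection, $\xi$ is definable, and $\xi=\sum p_i(\mu(b_i)-\mu(a_i))$ for finitely many definable weights $p_i$ and points $a_i\in Z$. It suffices to show that $\xi\approx0$.

If $\xi$ is not eventually zero, then $\eta:=\xi/\|\xi\|$ is a bounded definable germ. The least norm property and (3) give

$$\|\xi(n)\|\le\langle\eta(n),\mu(N_nx_n)-\mu(x_n)\rangle\approx\langle\eta(n+1),\mu(x_{n+1})\rangle-\langle\eta(n),\mu(x_n)\rangle .$$

The last expression has bounded partial sums. Hence $\xi\approx0$. □

**Lemma 3.2** *Consider a balanced family of rank $r$. Let $\bar x:=\lim\bar a$, and let $E$ be the range of $\lim S$. There are germs $w_m(t)\in\mathbb C^d$ and $\lambda_m(t)$, with $|\lambda_m|=1$ and $1\le m\le r$, such that:*

(a) *they are semialgebraic functions of $(S,C)$, and these functions depend only on $d$ and $r$;*

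(b) *the limits $w_m:=\lim w_m(t)$ form an orthonormal basis of $E+\mathrm iE$;*

(c) *for every orbit, the sequences $\|x_n-\bar x\|$ and $w_m^*(x_n-\bar x)/\Lambda_m(n)$ converge.*

*Proof* Fix an orbit, and evaluate all germs at $t=n$. Put $y_n:=x_n-\bar a$ and $y_n^+:=N_nx_n-\bar b$. By (3), $y_n^+\approx y_{n+1}$. Since $N_n$ is nonexpansive, the numbers

$$D_{ij}:=\|\hat a_i-\hat a_j\|^2-\|\hat b_i-\hat b_j\|^2,\qquad D_i:=\|\hat a_i-y_n\|^2-\|\hat b_i-y_n^+\|^2$$

are nonnegative. Moreover,

$$\sum p_ip_jD_{ij}=2\operatorname{tr}(S-S_+),\qquad \sum p_iD_i=\operatorname{tr}(S-S_+)+\|y_n\|^2-\|y_n^+\|^2 .$$

The second expression differs from $\|y_n\|^2-\|y_{n+1}\|^2$ by a summable sequence, so its partial sums are bounded. Therefore

$$\sum p_ip_jD_{ij}\approx0,\qquad\sum p_iD_i\approx0,\tag{5}$$

and $\|y_n\|$ converges. Hence $\|x_n-\bar x\|$ converges.

Since the terms in (5) are nonnegative, these relations survive when the terms are multiplied by bounded factors. Up to terms depending on only one of the two indices, $D_{ij}$ equals

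$$-2\big(\langle\hat a_i,\hat a_j\rangle-\langle\hat b_i,\hat b_j\rangle\big).$$

Multiply $D_{ij}$ by $p_ip_j\hat a_i\hat a_j^\top$, or by $p_ip_j\hat b_i\hat a_j^\top$, and sum. The one-index terms disappear because $\sum p_i\hat a_i=\sum p_i\hat b_i=0$. Using $S_+\approx S$, we get

$$C^\top C\approx S^2,\qquad CS\approx SC.\tag{6}$$

Similarly, up to a term independent of $i$, the difference $D_i-\sum_jp_jD_{ij}$ equals $-2(\langle\hat a_i,y_n\rangle-\langle\hat b_i,y_n^+\rangle)$. Multiplying by $p_i\hat b_i$ and summing gives the linear relation

$$S(n)\,y_{n+1}\approx C(n)\,y_n.\tag{7}$$

By a semialgebraic selection, write $S=O_1\Sigma_1O_1^\top+O_2\Sigma_2O_2^\top$. Here $(O_1\ O_2)$ is orthogonal, $\Sigma_1$ and $\Sigma_2$ are diagonal, and $\Sigma_1$ contains the $r$ largest eigenvalues. Then $\Sigma_1$ has a positive definite limit, $\Sigma_2\to0$, and the columns of $\lim O_1$ span $E$.

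Put $C_{kl}:=O_k^\top CO_l$. The diagonal entries of $\Sigma_1$ stay away from those of $\Sigma_2$. So the second relation in (6), read entry by entry, gives

$$C_{12}\approx0,\qquad C_{21}\approx0,\qquad M:=C_{11}\Sigma_1^{-1}\approx\Sigma_1^{-1}C_{11}.$$

The first relation then gives $M^\top M\approx I$. Thus $R:=M(M^\top M)^{-1/2}$ is defined for large $t$, is orthogonal, and satisfies $R\approx M$. Multiplying (7) by $\Sigma_1^{-1}O_1^\top$, we obtain

$$O_1(n)^\top y_{n+1}\approx R(n)\,O_1(n)^\top y_n.$$

Select semialgebraically an orthonormal basis $f_1,\dots,f_r$ of $\mathbb C^r$ with $Rf_m=\lambda_mf_m$, and set $w_m(t):=O_1f_m$. Then (a) and (b) hold. Since $f_m^*R=\lambda_mf_m^*$, the last display and (3) yield

$$w_m(n+1)^*y_{n+1}\approx\lambda_m(n)\,w_m(n)^*y_n .$$

Hence $w_m(n)^*y_n/\Lambda_m(n)$ has summable increments, and (c) follows. □

*Proof of Theorem 3.1* (i) By Lemma 3.1, balanced families exist. Choose one of maximal rank $r$ and apply Lemma 3.2. Fix an orbit. The norm of $x_n-\bar x$ converges, and so does the norm of its projection onto $E$. Hence $\operatorname{dist}(x_n,\bar x+E)$ tends to some $\rho\ge0$. If $\rho=0$, then (4) follows from Lemma 3.2.

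Suppose that $\rho>0$. The orbit eventually lies in a set

$$Z=\{x:\|x\|\le K,\ \operatorname{dist}(x,\bar x+E)\ge\rho/2\}.$$

Lemma 3.1 gives a second balanced family with points in $Z$. Take the union of the two families and halve all weights. The result is balanced, because being balanced is equivalent to $\sum p_i(\mu(b_i)-\mu(a_i))\approx0$.

The rank of a family is the dimension of the affine hull of those points $\lim a_i$ for which $\lim p_i>0$. For the first family this hull is $\bar x+E$. For the union it also contains a point of $Z$. This contradicts the maximality of $r$.

(ii) With the notation of the proof of Lemma 3.2,

$$|\lambda_m-1|\le\|R-I\|,\qquad R-I\approx\Sigma_1^{-2}O_1^\top S(C-S)O_1.\tag{8}$$

Let $g_i:=\hat a_i-\hat b_i$. Firm nonexpansiveness gives $\|g_i-g_j\|^2\le D_{ij}$. Since $\sum p_ig_i=0$, (5) implies $\sum p_i\|g_i\|^2\approx0$. As $S-C=\sum p_ig_i\hat a_i^\top$, the Cauchy–Schwarz inequality gives $\|S-C\|^2\approx0$. Now use (8).

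(iii) Let $a_i^l$ be the image of $a_i$ under the first $l$ proximity operators, for $0\le l\le L$. Put $\hat a_i^l:=a_i^l-\sum_jp_ja_j^l$ and $g_i^l:=\hat a_i^{l-1}-\hat a_i^l$. Each factor is firmly nonexpansive, so

$$\|g_i^l-g_j^l\|^2\le\langle g_i^l-g_j^l,\,a_i^{l-1}-a_j^{l-1}\rangle\le\|a_i^{l-1}-a_j^{l-1}\|^2-\|a_i^l-a_j^l\|^2\le D_{ij}.\tag{9}$$

In particular, $\sum_ip_i\|g_i^l\|^2\approx0$ for every $l$.

Write the $l$-th factor as $I-\nabla\psi$ with $\psi$ convex, and set

$$\Delta_{ij}:=\psi(a_i^{l-1})-\psi(a_j^{l-1})-\langle\nabla\psi(a_j^{l-1}),\,a_i^{l-1}-a_j^{l-1}\rangle\ge0 .$$

The sum $\Delta_{ij}+\Delta_{ji}$ is the inner product in (9), so $\Delta_{ij}\le D_{ij}$. Up to one-index terms, $\Delta_{ij}$ equals $-\langle\hat a_i^{l-1},g_j^l\rangle$. As in the proof of (6), we obtain

$$\sum p_ip_j\langle\hat a_i^{l-1},g_j^l\rangle\,\hat a_i\hat a_j^\top\approx0 .$$

Since $\hat a_i-\hat a_i^{l-1}=g_i^1+\dots+g_i^{l-1}$, the Cauchy–Schwarz inequality allows us to replace $\hat a_i^{l-1}$ by $\hat a_i$ in this relation. Summing over $l$ gives $S(S-C)\approx0$. By (8), $\lambda_m\approx1$, so each $\Lambda_m(n)$ converges. □

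### 3.2 Arbitrary Orbits of Semialgebraic Families

For semialgebraic families, we can remove the boundedness assumption and identify the form of the angles.

**Theorem 3.2** *Let $(N_t)$ be a semialgebraic family of nonexpansive maps of $H$. There exist an $H$-valued log-power sum $\Gamma$, orthonormal vectors $w_1,\dots,w_r\in\mathbb C^d$ with $0\le r\le d$, and real log-power sums $\phi_1,\dots,\phi_r$, such that every orbit satisfies*

$$x_n=\Gamma(n)+\sum_{m=1}^r\zeta_m\exp(\mathrm i\phi_m(n))\,w_m+o(1)\tag{10}$$

*for some $\zeta_1,\dots,\zeta_r\in\mathbb C$. If every $N_t$ is firmly nonexpansive, then one can take $\phi_m(n)=O(n^\rho)$ with $\rho<1/2$. If every $N_t$ is a composition of a fixed number of proximity operators, then $x_n-\Gamma(n)$ converges.*

The terms with constant $\phi_m$ in (10) form a constant vector, which may depend on the orbit. The next two lemmas construct the drift, and a third one will determine the angles.

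**Lemma 3.3** *Let $(A_t)$ be a semialgebraic family of maximal monotone operators. Let $\mathcal D$ be either of the operators $\mathcal DP(t)=tP'(t)$ and $\mathcal DP(t)=t(P(t+1)-P(t))$. There exist a power sum $P$, a semialgebraic maximal monotone operator $B$ and $\delta>0$ such that the operators $B_t(y):=A_t(P(t)+y)+\mathcal DP(t)$ satisfy, for large $t$,*

$$\|J^{B_t}(x)-J^B(x)\|\le t^{-\delta}\quad\text{whenever }\|x\|\le t^\delta.\tag{11}$$

*Proof* For any power sum $P$, the resolvent of the corresponding $B_t$ is

$$\Phi_t^P(x):=J^{A_t}(x+P-\mathcal DP)-P.$$

It suffices to find $P$ for which $\Phi^P_t(0)$ is bounded. Indeed, the maps $\Phi_t^P$ then converge pointwise, hence locally uniformly, to a semialgebraic firmly nonexpansive map $J^B$. Consider the time after which the error stays below $1/\rho$ on the ball of radius $\rho$. It is a semialgebraic function of $\rho$, so it grows at most polynomially. This gives (11).

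*Step 1: the construction.* Start with $P^0=0$. Suppose that $\Phi^{P^k}_t(0)$ is unbounded, of exact order $t^\beta$ with $\beta=\beta_k>0$ rational. The maps $x\mapsto t^{-\beta}\Phi_t^{P^k}(t^\beta x)$ converge locally uniformly to a firmly nonexpansive map $\Psi_k=J^A$, and $\Psi_k(0)\ne0$. By Minty's theorem there is $a=a_k$ with $0\in\beta a+Aa$, that is,

$$\Psi_k((1-\beta)a)=a.$$

Clearly $a\ne0$. Put $P^{k+1}:=P^k+at^\beta$. Since $\mathcal Dt^\beta=t^\beta(\beta+o(1))$, we get

$$t^{-\beta}\Phi_t^{P^{k+1}}(0)\to\Psi_k((1-\beta)a)-a=0.$$

Thus either the construction stops or $\beta_{k+1}<\beta_k$. Assume that it never stops.

*Step 2: degrees stabilize.* Fix a coordinate $i$. Choose a nonzero polynomial $Q(t,x,y)$, with $y\in\mathbb R$, that vanishes when $y=J^{A_t}(x)_i$. Put $X=(x,y)$ and

$$Q_k(t,X):=Q\big(t,\ x+P^k-\mathcal DP^k,\ y+(P^k)_i\big).$$

This is a nonzero polynomial in $X$ that vanishes when $y=\Phi_t^{P^k}(x)_i$. Its coefficients are convergent Laurent series in $t^{-1/q_k}$, where $q_k$ is the least common denominator of $\beta_0,\dots,\beta_{k-1}$.

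Let $t^{\nu_{k,j}}$ be the order of growth of its homogeneous part of degree $j$, with $\nu_{k,j}=-\infty$ for a zero part. Let $\nu:=\max_j(\nu_{k,j}+j\beta_k)$. Then $t^{-\nu}Q_k(t,t^{\beta_k}X)$ tends to a nonzero polynomial $F_k$. Its nonzero homogeneous parts have exactly the degrees at which the maximum is attained. Also,

$$F_k(x,\Psi_k(x)_i)=0\quad\text{for all }x.$$

Let $m\geq1$ be the order of vanishing of $F_k$ at $X_k:=((1-\beta_k)a_k,(a_k)_i)$. We have

$$t^{-\nu}Q_{k+1}(t,t^{\beta_k}X)\to F_k(X+X_k).$$

Hence $\nu_{k+1,j}+j\beta_k\le\nu$ for all $j$, with equality for $j=m$. Since $\beta_{k+1}<\beta_k$, it follows that

$$\nu_{k+1,j}+j\beta_{k+1}<\nu_{k+1,m}+m\beta_{k+1}\qquad(j>m).$$

Therefore $\deg F_{k+1}\le m\le\deg F_k$. For all large $k$ these are equalities. Then $F_k(X)=U(X-X_k)$, with $U$ homogeneous of degree $m$.

*Step 3: the contradiction.* The numbers $\beta_k$ are positive and strictly decreasing, so $\beta_k\notin q_k^{-1}\mathbb Z$ for infinitely many $k$. Fix such a $k$, large enough for Step 2 to apply to every coordinate, and write $\beta=\beta_k$, $a=a_k$.

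The polynomial $F_k$ has no part of degree $m-1$, since otherwise $\beta=\nu_{k,m-1}-\nu_{k,m}\in q_k^{-1}\mathbb Z$. That part equals $-\langle\nabla U(X),X_k\rangle$. Thus $U$ is invariant under translations along $X_k$, and $F_k=U$. Consequently,

$$U\big(x,\ \Psi_k(x+s(1-\beta)a)_i-sa_i\big)=0\qquad(x\in H,\ s\in\mathbb R).$$

Choose $x$ so that $U(x,\cdot)$ is a nonzero polynomial for each of the $d$ coordinates. The second argument is continuous in $s$ and takes finitely many values, so it is constant. Hence

$$\Psi_k(x+(1-\beta)a)-\Psi_k(x)=a.$$

Firm nonexpansiveness now gives $\|a\|^2\le(1-\beta)\|a\|^2$, which is impossible. □

**Lemma 3.4** *Under the hypothesis of Theorem 3.2, there is a log-power sum $\Gamma=P_0(\ell_0)+\dots+P_k(\ell_k)$ such that $x_n-\Gamma(n)$ is bounded for every orbit. Moreover, $k\le d+1$, and the exponents of $P_1,\dots,P_k$ are at most $1$.*

*Proof* By a *trajectory of depth $k$* of a maximal monotone operator $T$, we mean a pair of germs $(\gamma,\omega)$, definable in $\mathbb R_{\exp}$, such that

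$$\omega(t)\in T\gamma(t),\qquad\gamma'+\omega\approx0,\qquad\gamma-\sum_{j=0}^kP_j(\ell_j)\ \text{ is bounded},$$

where the $P_j$ are power sums with exponents at most $1$. For such a pair $\gamma=O(t)$, so $\gamma'$ and $\omega$ are bounded.

*Step 1: lifting a trajectory.* In the setting of Lemma 3.3, let $(\gamma,\omega)$ be a trajectory of $B$. Put

$$y(t):=J^{B_t}\big((\gamma+\omega)(\log t)\big),\qquad p(t):=y(t)-\gamma(\log t),\qquad\eta(t):=\omega(\log t)-p(t).$$

By (11), $p=O(t^{-\delta})$. As $p$ is definable, $p'$ is integrable. Therefore $y'$ is bounded and

$$\eta(t)\in B_t(y(t)),\qquad y'+\frac\eta t=\frac{(\gamma'+\omega)(\log t)}t+p'-\frac pt\approx0.\tag{12}$$

*Step 2: every semialgebraic maximal monotone $T$ has a trajectory of depth at most $d$.* Let $\mathcal L(T)$ be the subspace of all $(a,b)\in H\times H$ with $G(T)+\mathbb R(a,b)\subset G(T)$. By monotonicity, it contains no $(a,-a)$ with $a\ne0$. Hence $\dim\mathcal L(T)\le d$. We show by induction on $d-\dim\mathcal L(T)$ that there is a trajectory of depth at most this number.

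Apply Lemma 3.3 with $A_t=tT$ and $\mathcal DP=tP'$. Then

$$G(B_t)=\big\{\big(x-P(t),\ t(v+P'(t))\big):(x,v)\in G(T)\big\}.$$

By convergence of the resolvents, $G(B)$ is the set of limits of points of $G(B_t)$ as $t\to\infty$. The bounded germ $z(t):=J^{B_t}(0)$ satisfies

$$-P'-z/t\in T(P+z).\tag{13}$$

For a fixed $(x,v)\in G(T)$, monotonicity gives $\langle P'+z/t+v,\,P+z-x\rangle\le0$. A leading term $at^\alpha$ of $P$ with $\alpha>1$ would make the left side asymptotic to $\alpha\|a\|^2t^{2\alpha-1}$. So the exponents of $P$ are at most $1$.

Let $V:=\{a:(a,0)\in\mathcal L(T)\}$, and let $W$ be the projection of $\mathcal L(T)$ onto the second factor. Then $\dim(V\times W)=\dim\mathcal L(T)$. If $(a,b)\in\mathcal L(T)$, then $(a,tb)$ and $(a/t,b)$ belong to $\mathcal L(B_t)$. Passing to the limit gives $V\times W\subset\mathcal L(B)$. In particular, $V\cap W=\{0\}$.

Suppose first that $P(t)=vt$ with $v\in V$, possibly $v=0$. Then (13) reads $-v-z/t\in Tz$. Hence $-v\in Tz_\infty$, where $z_\infty=\lim z$. Thus $(vt+z_\infty,-v)$ is a trajectory of depth $0$.

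Otherwise, write $P(t)=vt+at^\alpha+\text{lower powers}$, with $v\in V$ and $a\ne0$, where either $0<\alpha<1$, or $\alpha=1$ and $a\notin V$. In both cases $(a,(1-\alpha)a)\notin V\times W$. We claim that this vector belongs to $\mathcal L(B)$.

Let $(y,\eta)\in G(B)$ be the limit of $(y_t,\eta_t)\in G(B_t)$. Fix $s\in\mathbb R$ and put $\theta:=t+st^{1-\alpha}/\alpha$. Pass from $G(B_\theta)$ to $G(T)$, translate by $-(\theta-t)(v,0)$, and pass to $G(B_t)$. This gives

$$\Big(y_\theta+P(\theta)-P(t)-(\theta-t)v,\ \ \frac t\theta\,\eta_\theta-t\big(P'(\theta)-P'(t)\big)\Big)\in G(B_t).$$

By the mean value theorem, these points tend to $(y+sa,\ \eta+s(1-\alpha)a)$, which proves the claim.

Thus $\dim\mathcal L(B)>\dim\mathcal L(T)$. In particular, this case cannot occur when $\dim\mathcal L(T)=d$. By induction, $B$ has a trajectory of depth at most $d-\dim\mathcal L(B)$. With $y,\eta$ as in Step 1, the pair $(P+y,\ \eta/t-P')$ is a trajectory of $T$ whose depth is larger by one.

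*Step 3: conclusion.* Apply Lemma 3.3 with $A_t=t(I-N_t)$ and $\mathcal DP=t(P(t+1)-P(t))$. Then

$$B_t(y)=t\big(P(t+1)+y-N_t(P(t)+y)\big).\tag{14}$$

By Step 2, $B$ has a trajectory of depth at most $d$. Lift it by Step 1. From (12), (14) and (3),

$$N_n(P(n)+y(n))=P(n+1)+y(n)-\frac{\eta(n)}n\approx P(n+1)+y(n+1).$$

So $P(n)+y(n)$ is an orbit, and it has the required form up to a bounded term. Every other orbit stays at a bounded distance from it. □

To determine the angles, we need some notation. Let $\ell:=(\ell_0,\dots,\ell_k)$, and let $\mathcal H_k$ be the field of germs $F(\ell(t))$ with $F$ real and semialgebraic. A nonzero polynomial in $\ell$ is asymptotic to its lexicographically leading term, and $\mathcal H_k$ is the real closure of $\mathbb R(\ell_0,\dots,\ell_k)$ for the resulting order.

Let $\mathcal K$ be the real closed subfield of germs that involve only $\ell_1,\dots,\ell_k$, with $\mathcal K=\mathbb R$ if $k=0$. The field of Puiseux series in $1/t$ over $\mathcal K$ is real closed [24, Sect. 2.6]. So it contains $\mathcal H_k$ as an ordered extension of $\mathcal K(t)$. Hence each $h\in\mathcal H_k$ has a finite expansion

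$$h=\sum_{\beta\ge-1}h_\beta t^\beta+O(t^{-1-\varepsilon}),\qquad h_\beta\in\mathcal K,\quad\beta\in\mathbb Q,\quad\varepsilon>0.\tag{15}$$

By induction on $k$, the same embedding shows that each nonzero $h$ is asymptotic to a constant times a product of rational powers of the $\ell_j$.

For $1\le j\le k$, let $\sigma_jh$ be obtained from $h=F(\ell)$ by replacing $\ell_j$ with $\ell_j+1$ and leaving the other arguments unchanged. This substitution preserves the leading term of every polynomial. Therefore $\sigma_j$ is well defined, and it preserves all semialgebraic relations between germs, as well as their limits. Comparison with a product of powers shows that $\sigma_jh/h\to1$ for $h\neq0$. So $\sigma_j$ also preserves the relation $\approx$.

**Lemma 3.5** *If $h\in\mathcal H_k$ and $\sigma_jh\approx h$ for $1\le j\le k$, then $h\approx\psi'$ for some log-power sum $\psi$.*

*Proof* For $k=0$, integrate the finite sum in (15). Let $k\ge1$. The modulus of a nonzero element of $\mathcal K$ lies between two powers of $\log t$. Hence the hypothesis forces $\sigma_jh_\beta=h_\beta$ for $\beta>-1$, and $(\sigma_jh_{-1}-h_{-1})/t\approx0$.

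For $\beta>-1$, consider the monic minimal polynomial of $h_\beta$ over $\mathbb R(\ell_1,\dots,\ell_k)$. Its coefficients are fixed by every $\sigma_j$. They are rational functions periodic in each variable, so they are constants. Thus $h_\beta\in\mathbb R$.

Finally, $h_{-1}(t)=\tilde h(\log t)$ with $\tilde h\in\mathcal H_{k-1}$. A change of variable in the integrals shows that $\tilde h$ satisfies the hypothesis of the lemma. By induction, $\tilde h\approx\tilde\psi'$ for a log-power sum $\tilde\psi$. Hence $h_{-1}/t\approx(\tilde\psi\circ\log)'$, and the result follows from (15). □

*Proof of Theorem 3.2* *Step 1: removing the drift.* Write the sum given by Lemma 3.4 as $\Gamma=P_0+\Gamma_1$. Set

$$\Gamma^+(t):=P_0(t+1)+\Gamma_1(t)+\Gamma_1'(t),\qquad\tilde N_t(y):=N_t(\Gamma(t)+y)-\Gamma^+(t),$$

and note that $\Gamma_1'=\sum_{j\ge1}P_j'(\ell_j)/(\ell_0\cdots\ell_{j-1})$. By (3), $\Gamma^+(n)\approx\Gamma(n+1)$. Hence, for every orbit $(x_n)$, the sequence $y_n:=x_n-\Gamma(n)$ is a bounded orbit of $(\tilde N_t)$.

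This family is definable in $\mathbb R_{\exp}$, and it is a semialgebraic function of $(\ell(t),y)$. So the selections in Lemma 3.1 can be made semialgebraically in $\ell$, and the proof of Theorem 3.1 can be carried out using only balanced families with entries in $\mathcal H_k$. We obtain such a family $(p_i,a_i)$ and the expansion (4) for $(y_n)$. The real and imaginary parts of the $\lambda_m$ lie in $\mathcal H_k$.

Discard the indices $m$ for which $\zeta_m=0$ for every orbit. Fix a remaining index, omit it from the notation, and choose an orbit with $\zeta\ne0$.

*Step 2: $\sigma\lambda\approx\lambda$ for every $\sigma=\sigma_j$.* The exponents of $P_1,\dots,P_k$ are at most $1$. Hence $g:=\sigma\Gamma-\Gamma$ is bounded, and $g^+:=\sigma\Gamma^+-\Gamma^+$ satisfies, for some $\varepsilon>0$,

$$g^+-g=\sigma\Gamma_1'-\Gamma_1'=O\Big(\frac1{\ell_0\cdots\ell_{j-1}\ell_j^{1+\varepsilon}}\Big).$$

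Thus $g^+\approx g$. Apply $\sigma$ to the relation $N_t(\Gamma+a_i)=\Gamma^++b_i$. Since $\sigma t=t$, we get

$$\tilde N_t(\sigma a_i+g)=\sigma b_i+g^+ .$$

Therefore $(\sigma p_i,\sigma a_i+g)$ is another balanced family for $(\tilde N_t)$. It has the same rank, and its matrices are $\sigma S$ and $\sigma C$. Lemma 3.2 applied to it produces the germ $\sigma\lambda$, the same limit vector $w$, and the center $\bar x+\lim g$. Comparing the two conclusions, we find

$$\zeta\Lambda(n)-\kappa=\zeta'\Lambda^\sigma(n)+o(1),\tag{16}$$

where $\kappa:=w^*\lim g$, $\zeta'\in\mathbb C$, and $\Lambda^\sigma$ is the product formed from $\sigma\lambda$.

We use the following observation. If a definable germ $\chi$ of modulus one tends to $1$ and $\chi\not\approx1$, then its partial products cluster at every point of the unit circle. Indeed, $\arg\chi(n)$ tends to zero, eventually has constant sign, and is not summable.

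If $\kappa=0$, then (16) shows that $\Lambda^\sigma/\Lambda$ converges. The observation gives $\sigma\lambda/\lambda\approx1$.

If $\kappa\ne0$, then $|\zeta\Lambda(n)-\kappa|\to|\zeta'|$. Two circles with different centers meet in at most two points, so $\Lambda(n)$ has at most two cluster points. Its cluster set is invariant under multiplication by $\lambda_\infty:=\lim\lambda$, so $\lambda_\infty=\pm1$. The observation, applied to $\lambda/\lambda_\infty$, gives $\lambda\approx\lambda_\infty$. Hence $\sigma\lambda\approx\lambda_\infty\approx\lambda$.

*Step 3: the angle.* Write $\lambda_\infty=\exp(\mathrm i\theta)$ with $\theta\in\,]-\pi,\pi]$, and let $h:=\operatorname{Im}(\lambda/\lambda_\infty)$. For large $t$,

$$\lambda=\exp\big(\mathrm i(\theta+\arcsin h)\big).$$

By Step 2 and Lemma 3.5, $h\approx h_0+h_1$. Here $h_0$ is the derivative of a power sum, and $h_1$ is the derivative of a log-power sum without powers of $\ell_0$. Thus $h_1=O(t^{-1}\log^Kt)$ for some $K$. Since $h\to0$, all exponents of $h_0$ are negative.

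The derivative of $\arcsin s-s$ is $O(s^2)$, so $\arcsin h\approx h_1+\arcsin h_0$. Truncating the Taylor series of $\arcsin h_0$, we obtain a log-power sum $\phi$ with $\theta+\arcsin h\approx\phi'$. By (3), $\Lambda(n)\exp(-\mathrm i\phi(n))$ converges. Adding $\bar x$ to $\Gamma$, we obtain (10).

If the $N_t$ are firmly nonexpansive, so are the $\tilde N_t$. By the proof of Theorem 3.1(ii), $\theta=0$ and $\sum\phi'(n)^2<\infty$. Hence every exponent of $\ell_0$ in $\phi$ is smaller than $1/2$. The last assertion follows from Theorem 3.1(iii), because translations are proximity operators. □

### 3.3 The Regularized Proximal Point Algorithm

We now return to (1). We say that the *data* are definable, or semialgebraic, if $T$ and the sequences $(\tau_n)$, $(c_n)$, $(e_n)$ are so.

**Theorem 3.3** *Let $T$ be maximal monotone on $H$, let the data be definable, and let $(x_n)$ satisfy (1), possibly with an additional summable error.*

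(i) *If $(x_n)$ is bounded, then it has the form (4). If the data are semialgebraic, then, bounded or not, it has the form (10), with $\phi_m(n)=O(n^\rho)$ for some $\rho<1/2$.*

(ii) *Suppose that $T=\partial f$ with $f$ proper, convex and lower semicontinuous. Then $(x_n)$ converges whenever it is bounded. If the data are semialgebraic, then $x_n-\Gamma(n)$ converges.*

(iii) *Suppose that $\sum\tau_n=\infty$. Then $(x_n)$ is bounded if and only if the sequence $(v_n)$ in (2) is bounded, and in that case both converge to the same limit. If the data are semialgebraic, then $x_n-P(n)\to\bar x$ for a power sum $P$ and a vector $\bar x$ that do not depend on $x_0$.*

*Proof* Extend the parameters to definable germs $\tau,c,e$. Then $(x_n)$ is an orbit of the definable family

$$N_t(x):=J^T_{c}\big((1-\tau)x+\tau u+e\big).$$

These maps are firmly nonexpansive, so (i) follows from Theorems 3.1 and 3.2. If $T=\partial f$, then $N_t$ is the proximity operator of

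$$\frac1{1-\tau}\Big(cf+\frac\tau2\|\cdot\|^2-\langle\tau u+e,\cdot\rangle\Big),$$

and (ii) follows from the same theorems.

(iii) The germ $\tau$ is eventually positive, and $N_t$ is a $(1-\tau)$-contraction with fixed point $v(t)$. Since $\sum\tau_n=\infty$, the difference of any two orbits tends to zero. If $v$ is bounded, then it converges, and $(v_n)$ is an orbit by (3). Hence $x_n\to\lim v$.

Conversely, suppose that $(x_n)$ is bounded, and take a balanced family from Lemma 3.1. For some definable $\varepsilon\approx0$,

$$\tau\sum p_i\|a_i-v\|^2\le\sum p_i\big(\|a_i-v\|^2-\|b_i-v\|^2\big)\le\varepsilon\,(1+\|v\|).$$

The definable germ $\varepsilon/\tau$ has a limit in $[0,\infty]$. This limit is zero, because $\tau$ is not summable. As the $a_i$ are bounded, so is $v$.

Finally, let the data be semialgebraic. Then $t\tau(t)\ge\kappa>0$ for large $t$, so the operators (14) are $\kappa$-strongly monotone. The zero $z(t)$ of $B_t$ therefore satisfies

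$$\|z(t)-J^{B_t}(0)\|\le\|J^{B_t}(0)\|/\kappa.$$

Thus $z$ is a bounded semialgebraic germ. By (14) and (3), $P(n)+z(n)$ is an orbit. Hence $x_n-P(n)\to\lim z$. □

The next examples show that rotations and iterated logarithms do occur. In both, $H=\mathbb R\times\mathbb C$ and $T=T_0+N_D$, where $N_D$ is the normal cone to a closed convex set $D$. Such an operator is maximal monotone when $T_0$ is continuous and monotone on $D$ [25].

**Example 3.1** Fix a rational $\kappa\in\,]1/2,1]$ and put $\omega(s)=s^{-\kappa}$. On $D=\{(s,z):s\ge2,\ |z|\le1\}$, let

$$T_0(s,z)=\big(-1-1/s,\ (\omega^2-\mathrm i\omega)z\big).$$

The quadratic form of the derivative of $T_0$, evaluated at $(p,\xi)$, is

$$s^{-2}p^2+\omega^2|\xi|^2+p\,\omega'\operatorname{Re}\big((2\omega-\mathrm i)z\bar\xi\big).$$

It is nonnegative, since $|\omega'|\le\omega/s$ and $|2\omega-\mathrm i|<2$. So $T$ is maximal monotone and semialgebraic.

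Take $\tau_n=0$, $e_n=0$ and a starting point in $D$ with $z\ne0$. Then

$$s_{n+1}=s_n+c_n\Big(1+\frac1{s_{n+1}}\Big),\qquad z_{n+1}=\frac{z_n}{1+c_n(\omega^2-\mathrm i\omega)(s_{n+1})}.$$

For $c_n=1$, summing the first relation and the logarithm of the second gives

$$x_n=\big(n+\log n+\text{const},\ \zeta\exp(\mathrm i\phi(n))\big)+o(1),\qquad\zeta\ne0,$$

where $\phi(n)=n^{1-\kappa}/(1-\kappa)$ if $\kappa<1$, and $\phi(n)=\log n$ if $\kappa=1$. Thus the bound $1/2$ in Theorem 3.3(i) cannot be lowered. For $c_n=1/n$, the same formula holds with $n$ replaced by $\log n$ on the right-hand side.

**Example 3.2** On $D=\{(s,z):0\le s\le1,\ |z|\le2/5\}$, let $T_0(s,z)=(s,(s^4-\mathrm is^3)z)$. The quadratic form of its derivative is at least $p^2+s^4|\xi|^2-2s^2|p||\xi|\ge0$. Every point $(0,z)$ of $D$ is a zero of $T$. Take

$$c_n=1,\qquad\tau_n=0,\qquad e_n=\big(2(n+1)^{-1/3}-n^{-1/3},\,0\big),\qquad x_1=(1,2/5).$$

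Then $s_n=n^{-1/3}$ and $z_n=\zeta\exp(\mathrm i\log n)+o(1)$ with $\zeta\ne0$. The errors tend to zero and the iterates are bounded, but they cluster on a whole circle of zeros.

**Remark 3.1** For a single semialgebraic nonexpansive map $N$ of $H$, Theorem 3.2 shows that $N^nx-N^ny$ is asymptotic to a finite sum of rotations. These are therefore the only obstruction, in this class, to the convergence asked about in [11]. By Example 3.1, the obstruction occurs for a firmly nonexpansive map of $\mathbb R^3$.

## 4 Applications

### 4.1 Applications to Optimization

Penalty, barrier and Tikhonov methods change the objective at every step. Their convergence theorems usually relate the step sizes to the rate of this change. For definable data, bounded iterates converge without any such relation.

**Theorem 4.1** *Let $(f_t)$ and $(g_t)$ be definable families of proper, convex and lower semicontinuous functions on $H$, with $f_t$ finite and differentiable. Let $c>0$ and $e$ be definable germs such that $c(t)\nabla f_t$ is nonexpansive. Suppose that*

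$$x_{n+1}\approx\operatorname{prox}_{c(n)g_n}\big(x_n-c(n)\nabla f_n(x_n)+e(n)\big).$$

*If $(x_n)$ is bounded, then it converges. If all the data are semialgebraic, then, without assuming boundedness, $x_n-\Gamma(n)$ converges for a log-power sum $\Gamma$ independent of the starting point.*

*Proof* The map $c\nabla f_t$ is a nonexpansive gradient of a convex function, so it is a proximity operator. Hence so is $I-c\nabla f_t$. The iteration map is therefore a composition of three proximity operators, one of which is a translation. Apply Theorems 3.1(iii) and 3.2. □

For example, the first assertion applies to $g_t=h_0+\varepsilon_1(t)h_1+\dots+\varepsilon_q(t)h_q$, with finite definable convex $h_j$ and arbitrary nonnegative definable weights. In $\mathbb R_{\exp}$, it also applies to exponential penalties and logarithmic barriers. The theorem does not identify the limit, which in general depends on the parameters.

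### 4.2 Applications to Variational Inequalities

Let $D\subset H$ be nonempty, closed, convex and semialgebraic. For a continuous monotone map $T_0:D\to H$, the set

$$VI(T_0,D):=\{z\in D:\langle T_0(z),y-z\rangle\ge0\ \text{ for all }y\in D\}$$

is the zero set of $T_0+N_D$. We first let the map vary with time, and describe the limit set of the iterates.

**Theorem 4.2** *Let $D$ be compact, and let $(M_t)$ be a semialgebraic family of continuous monotone maps $D\to H$. Let $(x_n)$ be generated by (1) with $T$ replaced at step $n$ by $M_n+N_D$, and with semialgebraic $(\tau_n)$, $(c_n)$, $(e_n)$. Then the set of cluster points of $(x_n)$ is a single point or an embedded torus of dimension at most $d/2$.*

*Proof* The iteration maps are firmly nonexpansive. So (10) holds with $\phi_m'\to0$, and $\Gamma$ is constant because $D$ is bounded. Keep only the terms with $\zeta_m\ne0$, and absorb the constant terms of the $\phi_m$ into the $\zeta_m$. Write

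$$(\phi_1,\dots,\phi_r)=\sum_{l=1}^Lb_l\psi_l,\qquad b_l\in\mathbb R^r,$$

where the $\psi_l$ are distinct functions of the form $\ell_j^\beta$, ordered so that $\psi_{l+1}'/\psi_l'\to0$. Let $\mathcal G$ be the closure in $\mathbb R^r/2\pi\mathbb Z^r$ of the span of the $b_l$. It is a torus, and it contains all the vectors of angles.

We show that each point of $\mathcal G$ is a cluster point of these vectors. Fix real numbers $s_l$ and $\varepsilon>0$. By almost periodicity, there is $K$ such that, for each $l$, every interval of length $K$ contains an $s$ with $b_ls$ within $\varepsilon$ of $b_ls_l$ modulo $2\pi$.

Start from a large $t$, and increase it until $\psi_L(t)$ is such a number. This increases $\psi_L$ by at most $K$. Do the same for $\psi_{L-1},\dots,\psi_1$ in turn. Each adjustment changes the functions already treated by $o(1)$. Rounding $t$ to an integer changes all of them by $o(1)$. So $\sum b_ls_l$ is a cluster point, and such points are dense in $\mathcal G$.

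Thus the cluster set of $(x_n)$ is the image of $\mathcal G$ under the embedding $g\mapsto\Gamma+\sum\zeta_m\exp(\mathrm ig_m)w_m$. This image is real, so the nontrivial characters $g\mapsto\exp(\mathrm ig_m)$ of $\mathcal G$ occur in conjugate pairs. There are at most $d/2$ pairs, and they separate the points of $\mathcal G$. Hence $\dim\mathcal G\le d/2$. □

For a fixed semialgebraic problem, the boundedness test of [4] becomes an alternative between convergence and growth like a power of $n$.

**Theorem 4.3** *Let $T_0:D\to H$ be continuous, monotone and semialgebraic. Let $(x_n)$ be generated by (1) with $T=T_0+N_D$ and semialgebraic parameters satisfying $\sum\tau_n=\infty$, $c_n/\tau_n\to\infty$ and $e_n/\tau_n\to0$. If $VI(T_0,D)\ne\emptyset$, then $(x_n)$ converges to the solution nearest to $u$. Otherwise, $x_n/n^\alpha\to a$ for some rational $\alpha>0$ and some $a\neq0$.*

*Proof* As $c\to\infty$, the point $J^T_cu$ tends to the projection of $u$ onto $T^{-1}(0)$ if this set is nonempty, and its norm tends to infinity otherwise [19, Chap. 23]. By (2), the same holds for $v_n$. Now apply Theorem 3.3(iii). In the second case, the power sum $P$ is nonzero, and $an^\alpha$ is its leading term. □

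## 5 Conclusions

For semialgebraic data in a Euclidean space, we described the regularized PPA up to an error tending to zero, with no solvability, summability or growth assumption. Convergence can fail in only two ways: by a drift and by finitely many rotations, both given by log-power sums. For bounded iterates, the description by rotations holds for data definable in any o-minimal structure. Subdifferential structure removes the rotations, and nonsummable regularization removes the logarithms as well.

The proofs use finite dimension and the Euclidean norm in an essential way, and they give no rate for the remainder. It would be interesting to find such a rate, and to find the analogue of Theorem 3.1 for an arbitrary norm, where the limiting isometries need not be affine.
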